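# The Memory Cost of Standard Errors in Online Covariance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory is needed to estimate the diagonal of the limiting covariance matrix in stochastic optimization, that is, the standard errors of the solution. Consider $d$-dimensional Gaussian linear regression with a bounded condition number. We prove that every one-pass algorithm with $n\ge d$ samples and $m\ge d$ bits of memory has a worst-case mean squared error per entry of order at least $d^2/(nm)$. With $P$ passes, the bound holds with $Pm$ in place of $m$, up to a squared logarithm. Thus, the quadratic memory of online Newton methods is necessary to reach the offline accuracy $1/n$ in one pass, although the solution itself can be estimated efficiently in linear memory. The trade-off is tight up to logarithmic factors once $n$ and $m$ exceed a constant times $d\log n$. It is attained by a sample covariance of inexact Newton steps. Under smoothness and moment conditions, this estimator also applies to general strongly convex objectives, with an additional error of order $(d\log n/n)^2$.

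## 1. Introduction

We consider the stochastic optimization problem

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_{\mathcal P}[f(x;\xi)], \tag{1}$$

where $f$ is strongly convex and $n$ independent samples $\xi\sim\mathcal P$ arrive in a stream. An efficient estimator of the solution $x^\star$ has asymptotic covariance $\Omega^\star/n$, where $\Omega^\star=\Omega(x^\star)$ and

$$\Omega(x)=\nabla^2f(x)^{-1}\,\mathbb E[\nabla f(x;\xi)\nabla f(x;\xi)^T]\,\nabla^2f(x)^{-1}. \tag{2}$$

The standard errors reported with the estimate are $\sqrt{\Omega^\star_{jj}/n}$. Our main example is linear regression, with

$$\xi_b=\xi_a^Tx^\star+\epsilon,\qquad \xi_a\sim\mathcal N(0,\Sigma_a),\qquad \epsilon\sim\mathcal N(0,1)\ \text{independent of }\xi_a, \tag{3}$$

and $f(x;\xi)=(\xi_b-\xi_a^Tx)^2/2$. Here $\Omega^\star=\Sigma_a^{-1}$.

Averaged stochastic gradient descent (SGD) estimates $x^\star$ efficiently while storing $O(d)$ numbers [18]. Its covariance is harder to obtain. [6] analyzes a plug-in estimator, which stores and inverts an averaged Hessian, and a slower batch-means estimator, which [26] makes fully online. [4], building on a construction of Ni and Huo, gives lower bounds for estimators that see only one SGD trajectory. Those bounds restrict the observations and place no limit on memory.

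Our starting point is the work of Kuang, Na and Anitescu [14] on sketched Newton methods. They estimate the limiting covariance of the last iterate by a weighted sample covariance of the iterates, with no matrix inversion. For stepsizes of order $t^{-\beta}$ with $1/2<\beta<1$, their error is $O(n^{-(1-\beta)/2})$, and their target is $\Omega^\star/2$ when the Newton systems are solved exactly. Their method stores $d\times d$ matrices. The later papers [13, 24] justify this cost by noting that first-order inference procedures also maintain such matrices.

This raises the question of whether inference really requires quadratic memory. A full covariance matrix needs it just to be written down. The standard errors, however, are only $d$ numbers, and valid marginal intervals can already be built from a few batch means [21]. We show that quadratic memory is necessary if the standard errors are to be as accurate as offline, and we determine what is lost with less. For model (3) with a bounded condition number, $P$ passes and $m$ bits, the optimal mean squared error per entry is

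$$\frac1n\max\Big(1,\frac{d^2}{Pm}\Big)$$

up to logarithmic factors, provided $n,m\ge Cd\log n$. The lower bound allows arbitrary computation on each raw sample, and for one pass it loses no logarithm. To our knowledge, it is the first tight sample–memory trade-off for estimating standard errors.

Memory lower bounds are known for parity learning [19], sparse regression [22], high-precision regression [17, 20], distribution testing [10] and mean estimation [25]. The closest problem is that of [8], which shows that detecting one weakly correlated pair of coordinates with few samples needs nearly quadratic memory. Such a pair changes only two diagonal entries of $\Sigma_a^{-1}$, and only to second order in the correlation, so it does not give our bound. Our proof follows the Fisher information approach of [2]. It also uses an infinitesimal form of the two-party correlation inequality of [12], which is related to the Gap-Hamming problem [5]. The new step is a decomposition of the score that makes this inequality applicable to a stream of any length.

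**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The $j$-th basis vector is $e_j$, and $\circ$ is the entrywise product. Entropy $\mathsf H$ and mutual information $\mathsf I$ are in nats. Positive constants $c,C$ may change from line to line and never depend on $n,d,m,P,k$ or $q$. Throughout, $n\ge d\ge2$.

## 2. Sample covariance of inexact Newton steps

We first describe an estimator whose memory is set by an integer $1\le k\le d$. It uses the constants $\mu,K$ from Section 3. Let

$$n_0=\lfloor n/2\rfloor,\qquad \gamma=\frac{6\log n}{\mu n_0},\qquad \eta=\frac{\mu}{Kd},\qquad \tau=\Big\lceil\frac{\log n}{\eta\mu}\Big\rceil .$$

**Step 1: Compute a pilot.** Run $n_0$ SGD steps with stepsize $\gamma$ from $x_0$, and call the result $\hat x$. For each later sample, let $\bar g_i=\nabla f(\hat x;\xi_i)$ and $\bar H_i=\nabla^2f(\hat x;\xi_i)$. Divide these samples into rounds of length $d+2\tau$, discarding any incomplete round. Each round consists of Steps 2 and 3.

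**Step 2: Form $k$ right-hand sides.** From $d$ samples and independent random signs $\epsilon_{il}$, accumulate $y_l=d^{-1/2}\sum_i\epsilon_{il}\bar g_i$ for $l=1,\dots,k$.

**Step 3: Solve each Newton system inexactly, twice.** Starting from $z_l=0$, use the next $\tau$ samples to iterate

$$z_l\leftarrow z_l-\eta(\bar H_iz_l-y_l),\qquad l=1,\dots,k. \tag{4}$$

Repeat with the same $y_l$ and another $\tau$ samples to obtain $\tilde z_l$.

**Step 4: Average.** Let $\hat\Omega\in\mathbb R^d$ be the average of $z_l\circ\tilde z_l$ over all $l$ and all rounds.

The method stores $O(kd)$ numbers. Each sample costs one gradient or $k$ Hessian–vector products, plus $O(kd)$ operations. If $n$ is unknown, the method can be restarted on segments of doubling length.

The ingredients are known. Recursion (4) is the solver of [1], approximate Newton steps are used for inference in [15], and random probes are used for matrix diagonals in [3]. In [14], the randomness of the solver is part of the covariance being estimated. Here, the product of two independent solves removes its contribution to the mean.

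## 3. Convergence rate

**Assumption 1** *The functions $f$ and $f(\cdot;\xi)$ are twice continuously differentiable, and the sample gradient and Hessian are unbiased. The Hessian $\nabla^2f$ is $K$-Lipschitz and satisfies $\nabla^2f(x)\succeq\mu I$ for all $x$.*

**Assumption 2** *For all $x$ and all unit vectors $v,w$,*
$$\mathbb E(v^T\nabla f(x;\xi))^4\le K(1+\|x-x^\star\|^4),\qquad \mathbb E(v^T\nabla^2f(x;\xi)w)^2\le K .$$

**Assumption 3** *For each $j$, there is a vector $c_j$ with $\|c_j\|\le K$ such that, for all $x$,*
$$|\Omega_{jj}(x)-\Omega^\star_{jj}-c_j^T(x-x^\star)|\le K\|x-x^\star\|^2 .$$

Assumption 2 only bounds moments in fixed directions, so sample Hessians may have norm of order $d$. Given the first two assumptions, Assumption 3 holds, with a larger $K$, if the Hessian and the gradient second moment in (2) have two bounded derivatives on the unit ball around $x^\star$. All three hold with absolute constants in model (3) when $\Sigma_a$ belongs to

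$$\mathcal G=\{\Sigma_a:\ I/20\preceq\Sigma_a\preceq20I\}.$$

**Theorem 4** *(convergence rate) Under Assumptions 1–3, there is a constant $C=C(\mu,K)$ such that, if $n\ge Cd\log n$ and $\|x_0-x^\star\|\le n$, then*

$$\max_j\ \mathbb E(\hat\Omega_j-\Omega^\star_{jj})^2\le C\bigg\{\frac{d\log n}{kn}+\Big(\frac{d\log n}{n}\Big)^2\bigg\}. \tag{5}$$

The proof is in Appendix A.2. With $k=1$, linear memory gives consistent standard errors as soon as $n/(d\log n)\to\infty$. For fixed $d$, the root mean squared error is $O(\sqrt{\log n/n})$. The rate in [14] is slower than $n^{-1/4}$, although that estimator uses only the iterates and returns a full matrix. We next show that the factor $d/k$ in (5) cannot be avoided, up to logarithms.

## 4. Memory lower bound

**Definition 5** *A $(P,m)$-algorithm reads $\xi_1,\dots,\xi_n$ in order, $P$ times, and keeps a state in $\{0,1\}^m$ between samples. Each new state is an arbitrary measurable function of the old state, the current sample, the step number and a random seed independent of the data. The output is a measurable function of the final state and the seed.*

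The seed and the work done on the current sample are free. We allow the algorithm to target any fixed set $\mathcal J$ of $q\ge1$ coordinates. Its risk is

$$\mathcal R=\frac1q\sum_{j\in\mathcal J}\mathbb E(\hat\Omega_j-\Omega_{jj}^\star)^2 .$$

We define the memory deficit $D$ and a logarithmic factor $\Lambda$ by

$$D=\max\Big(1,\frac{qd}{Pm}\Big),\qquad \Lambda=\begin{cases}1,&P=1,\\ \log^2(eD),&P\ge2.\end{cases}$$

**Theorem 6** *(lower bound) There is an absolute constant $c>0$ such that the following holds in model (3) for $n\ge d$ and $m\ge d$. For every $(P,m)$-algorithm, there is a $\Sigma_a\in\mathcal G$ with*

$$\mathcal R\ge\frac{cD}{\Lambda n}. \tag{6}$$

*Here $x^\star$ may be any given vector, or may be drawn from any given distribution independently of the covariates and errors.*

**Theorem 7** *(tightness) There is an absolute constant $C$ such that the following holds in model (3). Let $m\ge Cd\log n$. Suppose either that $q=d$ and $n\ge Cd\log n$, or that $q$ is arbitrary and $n\ge Cqd\log n$. Then some $(P,m)$-algorithm satisfies, for all $\Sigma_a\in\mathcal G$ and all $x^\star$,*

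$$\mathcal R\le\frac{CD\log^2n}{n}. \tag{7}$$

The proofs are in Appendices A.3 and A.4. For comparison, let $A$ be the $n\times d$ matrix of covariates and let $\nu=n-d+1$. By [16, Theorem 3.2.12],

$$\Omega^\star_{jj}\big/[(A^TA)^{-1}]_{jj}\sim\chi^2_\nu. \tag{8}$$

Hence, for $n\ge2d$, the offline estimator $\nu[(A^TA)^{-1}]_{jj}$, clipped to $[1/20,20]$, has risk $O(1/n)$. To come within a constant factor of this risk, Theorem 6 requires $Pm\ge c\,qd$. In this sense, each standard error costs one vector of memory.

For all $d$ standard errors, a one-pass method therefore needs order $d^2$ bits. A method that keeps a bounded number of vectors needs about $d$ times more data or about $d$ passes, up to logarithms. Theorem 6 also applies to logistic regression at $x^\star=0$, where the labels are independent of the covariates and $\Omega^\star=4\Sigma_a^{-1}$.

The difficulty in the proof is the regime $n\gg d$. The stream then determines $\Sigma_a$ accurately, and an algorithm can use what it has learned to choose what to store next. We handle this by revealing the nuisance part of $\Sigma_a$ to the estimator after the algorithm has finished. Fisher information then adds over blocks of about $d$ samples. Within a block, the score is a sum of correlations between inputs that interact only through the memory, plus a small remainder. Each block therefore contributes only $O(\Lambda Pm)$ information, shared among all $q$ targets.

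## 5. Confidence intervals

The lower bound also applies to procedures that never estimate a covariance, such as bootstrap or self-normalized intervals. In model (3), the classical interval for $x_j^\star$ at level $1-\alpha$ has length

$$\ell_j=2z_{1-\alpha/2}\sqrt{[(A^TA)^{-1}]_{jj}},$$

where $z_{1-\alpha/2}$ is the standard normal quantile.

**Corollary 8** *For each $\alpha\in(0,1)$, there is a $c_\alpha>0$ such that the following holds in model (3) with $q=d$, $n\ge2d$, $m\ge d$ and $Pm\le c_\alpha d^2$. Let $x^\star\sim\mathcal N(0,I)$. Suppose a $(P,m)$-algorithm outputs intervals $\mathcal I_1,\dots,\mathcal I_d$ with $d^{-1}\sum_j\Pr(x_j^\star\in\mathcal I_j)\ge1-\alpha$ for every $\Sigma_a\in\mathcal G$. Then, for some $\Sigma_a\in\mathcal G$,*

$$\frac1d\sum_{j=1}^d\mathbb E\frac{|\mathcal I_j|}{\ell_j}\ge1+\frac{c_\alpha d^2}{\Lambda nPm}.$$

The proof is in Appendix A.5. For one pass, this is the order of the excess length of a Student interval with $nm/d^2$ degrees of freedom.

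## 6. Conclusion

We determined, up to logarithmic factors, how samples, memory and passes trade off when estimating standard errors in well-conditioned Gaussian linear regression. Linear memory suffices for consistency, while offline accuracy in one pass requires the quadratic memory that Newton methods use. The estimator extends to strongly convex objectives under Assumptions 1–3. We have not determined the exact logarithmic factors or the optimal dependence on the condition number.

## Appendix A. Proofs

### A.1. Preparation Lemmas

For an $a\times b$ standard Gaussian matrix $\Gamma$ with $a\ge b$, [7, Theorem II.13] states that each of the events

$$\|\Gamma\|>\sqrt a+\sqrt b+t,\qquad \sigma_{\min}(\Gamma)<\sqrt a-\sqrt b-t \tag{9}$$

has probability at most $e^{-t^2/2}$. We also use the van Trees inequality.

**Lemma 9** *[11] Let $s$ have a smooth density $\pi$ on a compact interval, vanishing at the endpoints, with $J_\pi=\int(\pi')^2/\pi<\infty$. Let $M$ take finitely many values, with probabilities that are positive and smooth in $s$, and let $J(s)$ be its Fisher information. For smooth $\psi$ and any estimator $\hat\psi(M)$,*
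$$\mathbb E(\hat\psi-\psi(s))^2\ge\frac{(\mathbb E\psi'(s))^2}{\mathbb EJ(s)+J_\pi}.$$

Let $X_1,\dots,X_N$ be independent. A *transcript* is a finite sequence of finite-valued messages. Each message is a function of the earlier messages and of a single $X_i$, and the order of speakers is fixed. The next lemma is the standard rectangle property, in the form needed for Fisher information (compare [2]).

**Lemma 10** *The $X_i$ are conditionally independent given a transcript $\Pi$. For square-integrable $h_i(X_i)$ with mean zero,*
$$\mathbb E\Big(\mathbb E\Big[\sum_ih_i\,\Big|\,\Pi\Big]\Big)^2=\sum_i\mathbb E\big(\mathbb E[h_i\mid\Pi]\big)^2 .$$

**Proof** The set of inputs producing a given prefix of $\Pi$ is a product set. Hence the $X_i$ are independent given any prefix, and a message from $X_i$ does not change the conditional law of the other inputs. The martingales $\mathbb E[h_i\mid\text{first }l\text{ messages}]$ start at zero, and at each $l$ only one of them moves. They are therefore orthogonal. ■

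Part (a) below is classical. Part (b) is an infinitesimal form of the inequality of [12], for which we give a short direct proof.

**Lemma 11** *Let $X=(X_1,\dots,X_r)$ and $Y=(Y_1,\dots,Y_r)$ consist of independent standard Gaussian vectors, and let $\Pi$ take finitely many values.*

*(a) We have $\sum_j\mathbb E\|\mathbb E[X_j\mid\Pi]\|^2\le2\mathsf H(\Pi)$.*

*(b) If $X$ and $Y$ are conditionally independent given $\Pi$, then for any fixed matrix $W$,*
$$\sum_{j=1}^r\mathbb E\big(\mathbb E[Y_j^TWX_j\mid\Pi,X]\big)^2\le2\|W\|^2\,\mathsf H(\Pi).$$

**Proof** Regard $X$ and $Y$ as vectors. By adding independent coordinates, we may assume that both have dimension $N$. Let $C_X,C_Y$ be their conditional covariance matrices given $\Pi$. These are nonsingular because the conditional laws have densities. Gaussian laws maximize entropy for a given covariance [9, Theorem 8.6.5], so

$$-\mathbb E\log\det C_X\le2\,\mathsf I(X;\Pi),\qquad-\mathbb E\log\det C_Y\le2\,\mathsf I(Y;\Pi). \tag{10}$$

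A matrix $T$ with positive eigenvalues satisfies $\operatorname{tr}T\ge N+\log\det T$. Applying this to $C_X$ in the identity $\mathbb E\|\mathbb E[X\mid\Pi]\|^2=N-\mathbb E\operatorname{tr}C_X$ proves (a).

For (b), independence and conditional independence give

$$N=\mathbb E(Y^TX)^2=\mathbb E\big(\mathbb E[Y^TX\mid\Pi,X]\big)^2+\mathbb E[X^TC_YX].$$

By (10), the last term is at least

$$\mathbb E\operatorname{tr}(C_XC_Y)\ge N-2\,\mathsf I(X;\Pi)-2\,\mathsf I(Y;\Pi)\ge N-2\mathsf H(\Pi),$$

where we use $\mathsf I(X;\Pi)+\mathsf I(Y;\Pi)\le\mathsf I(X,Y;\Pi)$ for independent $X,Y$. Hence

$$\mathbb E\big(\mathbb E[Y^TTX\mid\Pi,X]\big)^2\le2\mathsf H(\Pi)$$

for $T=I$. Rotating $Y$ extends this to orthogonal $T$. The left side is convex in $T$, and every contraction is a convex combination of orthogonal matrices, so it holds whenever $\|T\|\le1$. Take $T$ block diagonal with blocks $\pm W/\|W\|$, padded with zeros, and average over independent signs. ■

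### A.2. Proof of Theorem 4

Constants in this subsection depend on $\mu$ and $K$. We first analyze one round.

**Lemma 12** *Let $(\bar g_i,\bar H_i)$ be i.i.d., with $\bar H_i$ symmetric, $B=\mathbb E\bar H_i\succeq\mu I$ and $\Sigma=\mathbb E\bar g_i\bar g_i^T$. Suppose $\mathbb E(v^T\bar H_iw)^2\le K$ and $\mathbb E(v^T\bar g_i)^4\le K_g$ for all unit $v,w$. Fix $j$.*

*(a) The output $z$ of (4) with right-hand side $y$ satisfies $e_j^Tz=w^Ty$, where $w$ depends only on the Hessians and*
$$\|w\|_{L^2}\le\frac2\mu,\qquad \operatorname{Cov}(w)\preceq\frac{I}{\mu^2d},\qquad\|\mathbb Ew-B^{-1}e_j\|\le\frac1{\mu n}.$$

*(b) For $k\le d$, the variable $T=k^{-1}\sum_l(z_l\circ\tilde z_l)_j$ satisfies*
$$\operatorname{Var}T\le CK_g/k,\qquad|\mathbb ET-(B^{-1}\Sigma B^{-1})_{jj}|\le C\sqrt{K_g}/n .$$

**Proof** We have $\mu\le\|B\|\le\sqrt K$, so $0\preceq I-\eta B\preceq(1-\eta\mu)I$. Also $\mathbb E\|\bar H_iv\|^2\le Kd\|v\|^2$. The choice of $\eta$ then gives

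$$\mathbb E\|(I-\eta\bar H_i)v\|^2\le(1-\eta\mu)\|v\|^2. \tag{11}$$

Number the Hessians of the solve in reverse order. Unrolling (4) and transposing gives $w=\eta\sum_{i=0}^{\tau-1}\phi_i$, where $\phi_0=e_j$ and $\phi_i=(I-\eta\bar H_i)\phi_{i-1}$. By (11), $\mathbb E\|\phi_i\|^2\le(1-\eta\mu)^i$, which gives the first bound in (a). The third follows from $\mathbb Ew=\{I-(I-\eta B)^\tau\}B^{-1}e_j$. For the second, write

$$w-\mathbb Ew=-\eta\sum_{i=1}^{\tau-1}N_i(\bar H_i-B)\phi_{i-1},\qquad N_i=\eta\sum_{l=0}^{\tau-1-i}(I-\eta B)^l .$$

The summands are martingale differences and $\|N_i\|\le1/\mu$. Thus, for unit $v$,

$$\operatorname{Var}(v^Tw)\le\frac{\eta^2K}{\mu^2}\sum_{i\ge0}(1-\eta\mu)^i=\frac1{\mu^2d}.$$

For (b), let $\tilde w$ correspond to the second solve, and let $\hat\Sigma=d^{-1}\sum_i\bar g_i\bar g_i^T$ be formed from the samples of Step 2. Then $w,\tilde w,\hat\Sigma$ are independent. Given the data, $T$ has mean $w^T\hat\Sigma\tilde w$. Since $\|\Sigma\|\le\sqrt{K_g}$, the bias bound follows from (a).

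The fourth moment of a Rademacher sum is at most three times its squared variance. Hence the variance of $T$ given the data is at most $3(w^T\hat\Sigma w)(\tilde w^T\hat\Sigma\tilde w)/k$. Conditioning successively on the data, on $(w,\tilde w)$ and on $\tilde w$, we obtain

$$\operatorname{Var}T\le\Big(\frac{3K_g}{k}+\frac{K_g}{d}\Big)\|w\|_{L^2}^4+\frac{2K_g}{\mu^2d}\|w\|_{L^2}^2\le\frac{CK_g}{k}.\qquad■$$

**Lemma 13** *Under the conditions of Theorem 4, $\mathbb E\|\hat x-x^\star\|^4\le C\gamma^2d^2$. Moreover, $\mathbb E(v^T(\hat x-x^\star))^2\le C(\gamma+\gamma^2d^2)$ for every unit $v$.*

**Proof** Let $\Delta_t=x_t-x^\star$ and $V_t=\|\Delta_t\|^2$. Let $g_t$ be the sample gradient at $x_t$, and let $\mathbb E_t$ denote expectation given the past. We have $V_{t+1}-V_t=-2\gamma\Delta_t^Tg_t+\gamma^2\|g_t\|^2$. Assumption 2 gives $\mathbb E_t\|g_t\|^4\le Kd^2(1+V_t^2)$, so

$$\mathbb E_t[V_{t+1}-V_t]\le-2\gamma\mu V_t+C\gamma^2d(1+V_t),$$
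$$\mathbb E_t(V_{t+1}-V_t)^2\le C\gamma^2V_t(1+V_t)+C\gamma^4d^2(1+V_t^2).$$

The sample size condition makes $\gamma d$ as small as needed. By Young's inequality,

$$\mathbb E_tV_{t+1}^2\le(1-3\gamma\mu)V_t^2+C\gamma^2dV_t+C\gamma^4d^2\le(1-2\gamma\mu)V_t^2+C\gamma^3d^2 .$$

With $\lambda=1-\gamma\mu\ge1/2$, this yields $\|V_t\|_{L^2}\le\lambda^tn^2+C\gamma d$. Since $\lambda^{n_0}\le n^{-6}$, the first claim follows.

For the second claim, write

$$\Delta_{t+1}=(I-\gamma\nabla^2f(x^\star))\Delta_t-\gamma(g_t-\nabla f(x_t))-\gamma r_t,\qquad\|r_t\|\le KV_t .$$

Unrolling and using the orthogonality of the noise terms gives

$$\|v^T\Delta_{n_0}\|_{L^2}\le\lambda^{n_0}n+C\gamma\Big(\sum_{t<n_0}\lambda^{2(n_0-1-t)}(1+\mathbb EV_t)\Big)^{1/2}+C\gamma\sum_{t<n_0}\lambda^{n_0-1-t}\|V_t\|_{L^2}.$$

Since $n_0\lambda^{n_0-1}n^2\le1$, the right side is at most $C(\sqrt\gamma+\gamma d)$. ■

**Proof of Theorem 4** Given $\hat x$, the rounds are independent, and there are at least $cn/(d\log n)$ of them. Lemma 12 applies with $K_g=K(1+\|\hat x-x^\star\|^4)$, whose mean is bounded by Lemma 13. Hence

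$$\mathbb E(\hat\Omega_j-\Omega_{jj}(\hat x))^2\le\frac{Cd\log n}{kn}.$$

Assumption 3 and Lemma 13 give $\mathbb E(\Omega_{jj}(\hat x)-\Omega_{jj}^\star)^2\le C(\gamma+\gamma^2d^2)$. Combining the two bounds proves (5). ■

### A.3. Proof of Theorem 6

#### A.3.1. THE HARD FAMILY

We exchange signal variance for noise variance, as is usual in lower bounds for signal-to-noise ratios [23]. Let $p=\lfloor d/2\rfloor$ and $r=\min(q,p)$, so that $p\ge d/3$ and $r\ge q/3$. Take $\Theta=(\theta_1,\dots,\theta_r)\in\mathbb R^{p\times r}$ and $s\in[1/4,1/2]^r$, and put $\sigma_j^2=1-s_j$.

The $t$-th covariate vector contains $u_t\sim\mathcal N(0,I_p)$ and the $r$ coordinates

$$v_{tj}=\sqrt{s_j/p}\;\theta_j^Tu_t+\sigma_j\zeta_{tj},\qquad j=1,\dots,r, \tag{12}$$

where the $\zeta_{tj}$ are independent standard Gaussians. We place these $r$ coordinates in $\mathcal J$. The remaining $d-p-r$ coordinates are independent standard Gaussians. The conditional variance of $v_{tj}$ given all other coordinates is $\sigma_j^2$, so the corresponding diagonal entry of $\Sigma_a^{-1}$ is

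$$\psi(s_j)=1/(1-s_j).$$

If $\|\Theta\|\le3\sqrt p$, the linear map $(u_t,\zeta_t)\mapsto(u_t,v_t)$ has norm at most $1+3/\sqrt2$, and its inverse has norm at most $\sqrt2+3$. Both are below $\sqrt{20}$, so $\Sigma_a\in\mathcal G$.

The seed, $x^\star$, the regression errors and the remaining coordinates are independent of $(u_t,v_t)_t$, and their laws do not depend on $(s,\Theta)$. We fix them and prove a Bayes risk bound that is uniform in their values. The algorithm is then a deterministic $(P,m)$-algorithm on the stream $(u_t,v_t)$. Let $M$ be its final state, and let $\mathcal U=(u_1,\dots,u_n)$.

Given $(\Theta,\mathcal U)$, the score of the full data for $s_j$ is

$$S_j=\sum_{t=1}^n\bigg\{\frac{\theta_j^Tu_t\,\zeta_{tj}}{2\sigma_j\sqrt{s_jp}}-\frac{\zeta_{tj}^2-1}{2\sigma_j^2}\bigg\}. \tag{13}$$

Differentiating under the Gaussian integral shows that the score of $M$ is $\mathbb E[S_j\mid M,\Theta,\mathcal U]$.

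From now on, let $\Theta$ have independent standard Gaussian entries. For fixed $s$ and a random vector $h=(h_1,\dots,h_r)$, define the seminorm

$$[\![h]\!]=\Big\{\sum_{j=1}^r\mathbb E\big(\mathbb E[h_j\mid M,\Theta,\mathcal U]\big)^2\Big\}^{1/2}.$$

**Lemma 14** *For every $s\in[1/4,1/2]^r$, we have $[\![S]\!]^2\le Cnq\Lambda/D$.*

**Proof of Theorem 6** Draw the $s_j$ independently from a fixed density $\pi$ as in Lemma 9. Condition $\Theta$ on $\|\Theta\|\le3\sqrt p$. By (9), this event has probability at least $1/3$, so the conditioning multiplies the expected Fisher information by at most three.

Apply Lemma 9 to $s_j$, with $\Theta$, $\mathcal U$ and the other entries of $s$ fixed. Its regularity conditions hold because the laws in (12) are mutually absolutely continuous and smooth in $s_j$. Since $\psi'\ge1$, Jensen's inequality shows that the Bayes risk, averaged over the $r$ coordinates, is at least

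$$\Big(\frac3r\sup_s[\![S]\!]^2+J_\pi\Big)^{-1}\ge\Big(\frac{Cn\Lambda}{D}+J_\pi\Big)^{-1}\ge\frac{cD}{\Lambda n}.$$

The last step uses $D\le q\le n$. Since $r\ge q/3$ and the prior is supported on $\mathcal G$, this proves (6). ■

#### A.3.2. PROOF OF LEMMA 14

If $D=1$, the claim follows from $[\![S]\!]^2\le\sum_j\mathbb ES_j^2\le4nr$. Suppose $D>1$. Then $q/D=Pm/d$, and it suffices to prove

$$[\![S]\!]^2\le C\Lambda nPm/p. \tag{14}$$

Let $b$ be the power of two in $(p/2,p]$. Divide the stream into consecutive blocks of length $b$, the last possibly shorter. There are at most $3n/p$ blocks. For an interval $I$ of sample indices, let $W_I$ be the matrix with rows $u_t^T/\sqrt p$ for $t\in I$. Write $\zeta_{Ij}=(\zeta_{tj})_{t\in I}$ and $v_{Ij}=(v_{tj})_{t\in I}$. Define

$$R_{Ij}=\frac{\zeta_{Ij}^TW_I\theta_j}{\sigma_j}-\frac{\sqrt{s_j}}{\sigma_j^2}\Big(\|W_I^T\zeta_{Ij}\|^2-\|W_I\|_F^2\Big),\qquad R_j=\sum_{\text{blocks }I}R_{Ij},$$

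$$Q_j=\sum_{\text{blocks }I}\ \sum_{\substack{t,t'\in I\\ t'<t}}\frac{u_t^Tu_{t'}}p\,\zeta_{tj}\zeta_{t'j},\qquad L_j=\sum_{t=1}^n\Big(\frac{\|u_t\|^2}p-1\Big)(\zeta_{tj}^2-1).$$

Expanding $\|W_I^T\zeta_{Ij}\|^2$ and comparing with (13) gives the exact decomposition

$$S_j=\frac{R_j}{2\sqrt{s_j}}+\frac{Q_j}{\sigma_j^2}+\frac{L_j}{2\sigma_j^2}. \tag{15}$$

Hence $[\![S]\!]\le[\![R]\!]+2[\![Q]\!]+[\![L]\!]$. We bound the three terms separately.

**Part 1. The term $L$.** Its summands are independent and centered, with variance $4/p$. Therefore $[\![L]\!]^2\le4nr/p\le4nm/p$.

**Part 2. The term $R$.** We condition on $\mathcal U$ throughout this part. Let $\Pi$ list the states at the end of every block in every pass. Given $\Theta$, the blocks are independent and $\Pi$ is a transcript between them. Each $R_{Ij}$ is a centered function of its own block. Since $\Pi$ determines $M$, Jensen's inequality and Lemma 10 give

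$$\sum_j\mathbb E\big(\mathbb E[R_j\mid M,\Theta]\big)^2\le\sum_I\sum_j\mathbb E\big(\mathbb E[R_{Ij}\mid\Pi,\Theta]\big)^2. \tag{16}$$

Fix a block $I$ and write $W=W_I$. The pairs $(\theta_j,v_{Ij})$ are independent over $j$, with densities

$$\varphi_j(\theta,v)\propto\exp\Big(-\frac{\|\theta\|^2}2-\frac{\|v-\sqrt{s_j}W\theta\|^2}{2\sigma_j^2}\Big).$$

At $(\theta_j,v_{Ij})$, we have

$$\nabla_v\log\varphi_j=-\frac{\zeta_{Ij}}{\sigma_j},\qquad\nabla_\theta\log\varphi_j=-\theta_j+\frac{\sqrt{s_j}}{\sigma_j}W^T\zeta_{Ij},\qquad\nabla_v\nabla_\theta^T\log\varphi_j=\frac{\sqrt{s_j}}{\sigma_j^2}W .$$

Consequently,

$$R_{Ij}=\frac1{\varphi_j}\sum_{t,i}W_{ti}\,\frac{\partial^2\varphi_j}{\partial v_t\,\partial\theta_i}. \tag{17}$$

Thus $R_{Ij}$ is the score for changing only the cross-covariance of $\theta_j$ and $v_{Ij}$.

The map $(\theta_j,v_{Ij})\mapsto(\theta_j,\zeta_{Ij})$ has norm at most $\sqrt2+\|W\|$. So the covariance of $(\theta_j,v_{Ij})$ has all eigenvalues at least $\delta=(\sqrt2+\|W\|)^{-2}$. On an enlarged probability space, we can therefore write

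$$(\theta_j,v_{Ij})=F_j+\sqrt\delta\,(X_j,Y_j),$$

where $F_j$ is Gaussian and $X_j,Y_j$ are standard Gaussian. All these vectors are independent of one another and of the noise $\zeta_{-I}$ outside the block. A similar use of common randomness appears in [12].

Since $\varphi_j$ is a convolution with a Gaussian kernel of variance $\delta$, differentiating that kernel in (17) gives

$$R_{Ij}=\delta^{-1}\,\mathbb E[Y_j^TWX_j\mid\Theta,v_I,\zeta_{-I}].$$

The variables in this conditioning determine $(\Pi,\Theta)$. By the tower property,

$$\mathbb E[R_{Ij}\mid\Pi,\Theta]=\delta^{-1}\,\mathbb E[Y_j^TWX_j\mid\Pi,\Theta]. \tag{18}$$

Now condition on $(F,\zeta_{-I})$. Then $X$ determines $\Theta$ and all samples outside $I$, while $Y$ determines all samples inside $I$. The $2P$ states entering and leaving $I$ form a transcript $\Pi_I$ between $X$ and $Y$, of at most $2Pm$ bits. Moreover, $(\Pi_I,X)$ determines $(\Pi,\Theta)$. By (18), Jensen's inequality and Lemma 11(b),

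$$\sum_j\mathbb E\big(\mathbb E[R_{Ij}\mid\Pi,\Theta]\big)^2\le4Pm\,\delta^{-2}\|W\|^2 .$$

By (9), $\delta^{-2}\|W\|^2$ has bounded expectation over $\mathcal U$. Summing over the blocks in (16) gives $[\![R]\!]^2\le CnPm/p$.

**Part 3. The term $Q$ for one pass.** Let $M_t$ be the state after sample $t$, and let $\mathcal F_t=\sigma(M_t,\Theta,u_1,\dots,u_t)$. Let $I(t)$ be the set of indices before $t$ in the block of $t$. The partial sums of $Q_j$ satisfy

$$Q_j(t)=Q_j(t-1)+p^{-1/2}\zeta_{tj}\,u_t^TW_{I(t)}^T\zeta_{I(t)j}.$$

The pair $(u_t,\zeta_t)$ is independent of the past and of $\Theta$, and $\mathcal F_t\subseteq\sigma(\mathcal F_{t-1},u_t,\zeta_t)$. We condition on this larger $\sigma$-field and use Jensen's inequality. The cross term vanishes, so

$$\mathbb E\big(\mathbb E[Q_j(t)\mid\mathcal F_t]\big)^2\le\mathbb E\big(\mathbb E[Q_j(t-1)\mid\mathcal F_{t-1}]\big)^2+\frac1p\,\mathbb E\big\|W_{I(t)}^T\,\mathbb E[\zeta_{I(t)j}\mid\mathcal F_{t-1}]\big\|^2 .$$

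Apply Lemma 11(a) with $\Pi=M_{t-1}$, given $(\Theta,u_1,\dots,u_{t-1})$. The last term, summed over $j$, is at most $2m\,\mathbb E\|W_{I(t)}\|^2/p\le Cm/p$. Summing over $t$ gives $[\![Q]\!]^2\le Cnm/p$.

**Part 4. The term $Q$ for several passes.** For each $h\in\{1,2,4,\dots,b/2\}$, divide the stream into consecutive intervals of length $2h$, truncating the last one at $n$. There are at most $n/h$ such intervals. Split each into its first $h$ indices $I$ and its remaining indices $I'$, and set

$$Q_j^h=\sum_{(I,I')}\zeta_{I'j}^TW_{I'}W_I^T\zeta_{Ij}.$$

Each pair $t'<t$ in a common block appears for exactly one $h$, so $Q=\sum_hQ^h$. Distinct pairs give uncorrelated terms of variance $1/p$. Therefore

$$[\![Q^h]\!]^2\le nrh/p. \tag{19}$$

For a second bound, condition on $(\Theta,\mathcal U)$. Let $\Pi$ list the states at the ends of the intervals $I\cup I'$ in every pass. As in (16), Lemma 10 reduces the problem to a sum over these intervals.

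Fix one interval with $I'$ nonempty, and condition also on the noise outside it. The $2P$ states leaving $I$ and $I'$ form a transcript between $\zeta_I$ and $\zeta_{I'}$, and they determine $\Pi$. By Jensen's inequality and Lemma 11(b), this interval contributes at most $4Pm\|W_{I'}W_I^T\|^2$.

Given $W_I$, the matrix $W_{I'}W_I^T$ has the law of $p^{-1/2}\Gamma(W_IW_I^T)^{1/2}$, where $\Gamma$ is standard Gaussian with at most $h$ rows and columns. By (9), $\mathbb E\|W_{I'}W_I^T\|^2\le Ch/p$. Summing over the intervals gives

$$[\![Q^h]\!]^2\le CnPm/p. \tag{20}$$

We use (19) when $rh\le Pm$; the square roots of these bounds form a geometric series. We use (20) for the other values of $h$, of which there are at most $1+\log_2D$. The triangle inequality yields

$$[\![Q]\!]\le C\sqrt{nPm/p}\,\log(eD).$$

Combining Parts 1–4 with (15) proves (14). ■

### A.4. Proof of Theorem 7

**Proof** We omit the pilot and use $(\bar g_i,\bar H_i)=(\xi_{a,i},\xi_{a,i}\xi_{a,i}^T)$. Lemma 12 applies with $B=\Sigma=\Sigma_a$, $\mu=1/20$ and $K=K_g=1200$. The number of rounds is $N\ge cn/(d\log n)$. For a sufficiently large absolute constant $C_1$, set

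$$k=\min\Big(q,\Big\lfloor\frac{m}{C_1d\log n}\Big\rfloor\Big),\qquad P'=\min(P,\lfloor q/k\rfloor).$$

Then $1\le kP'\le q$ and $q/(kP')\le CD\log n$. We use $P'$ passes, with the same rounds in each pass.

If $q=d$, we run Steps 2–4 with new signs in every pass. This is the same as one pass with $kP'$ right-hand sides. By Lemma 12(b), the risk is at most $Cd\log n/(kP'n)$.

For general $q$, the condition on $n$ ensures $N\ge q$. We assign $kP'$ distinct coordinates of $\mathcal J$ to each round, cyclically, and treat $k$ of them in each pass. For an assigned coordinate $j$, we run (4) with $y=e_j$ and record $e_j^Tz$. By Lemma 12(a), this has variance at most $C/d$ and bias at most $C/n$ for $(\Sigma_a^{-1})_{jj}$. Each coordinate is assigned to at least $NkP'/(2q)$ independent rounds. Averaging gives risk at most $Cq\log n/(kP'n)$.

Both bounds imply (7) in exact arithmetic. It remains to count bits. After each update, we round every stored number to a multiple of $n^{-8}$. If any stored number exceeds $n^8$ in absolute value, we stop and output ones. Otherwise, we clip the output to $[1/20,20]$. At most $4kd$ numbers are stored, so the state fits in $C_1kd\log n\le m$ bits.

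Consider first the rounded recursion without stopping. The error in each $y_l$ is at most $d^{3/2}n^{-8}$. Within a round, each Hessian is independent of the vector to which it is applied. By (11), all stored vectors therefore have $L^2$ norm at most $C\sqrt d$, and their accumulated rounding errors have $L^2$ norm at most $Cn^{5/2}n^{-8}$. By Cauchy–Schwarz, each output changes by at most $Cn^{-5}$ in $L^1$. After clipping, the same bound holds for its mean squared change.

Finally, at most $4n^3$ numbers are written during the run, and each has expected absolute value at most $Cn^3$. By Markov's inequality, the probability of stopping is at most $Cn^{-2}$. Both effects are absorbed in (7). ■

### A.5. Proof of Corollary 8

**Proof** Constants here may depend on $\alpha$. Write $z=z_{1-\alpha/2}$, $\rho_j=|\mathcal I_j|/\ell_j$ and $\Psi(\rho)=2\Phi(z\rho)-1$, where $\Phi$ is the standard normal distribution function. We may assume that the $\rho_j$ are integrable, since otherwise the claim is immediate.

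Let $\hat\Omega_j$ be $\nu|\mathcal I_j|^2/(4z^2)$, clipped to $[1/20,20]$. This is the output of a $(P,m)$-algorithm. By (8), its value before clipping is $\Omega_{jj}^\star\rho_j^2\nu/\chi_j$, where $\chi_j\sim\chi^2_\nu$. Considering separately whether both $\rho_j$ and $\chi_j/\nu$ lie in $[1/2,3/2]$, we get

$$(\hat\Omega_j-\Omega_{jj}^\star)^2\le C\min\{(\rho_j-1)^2,1\}+C(\chi_j/\nu-1)^2 .$$

Since $\nu\ge n/2$, Theorem 6 gives a $\Sigma_a\in\mathcal G$ such that

$$\frac1d\sum_j\mathbb E\min\{(\rho_j-1)^2,1\}\ge\frac{cD}{\Lambda n}-\frac Cn. \tag{21}$$

Given the data and the seed, $x^\star$ is Gaussian with covariance

$$(I+A^TA)^{-1}\succeq(1+1/\lambda)^{-1}(A^TA)^{-1},\qquad\lambda=\lambda_{\min}(A^TA).$$

Since $\rho\Psi'(\rho)\le1$, the conditional probability that $x_j^\star\in\mathcal I_j$ is at most

$$\Psi\big(\rho_j\sqrt{1+1/\lambda}\big)\le\Psi(\rho_j)+\min(1,1/\lambda).$$

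By (9) and $n\ge2d$, we have $\mathbb E\min(1,1/\lambda)\le C/n$. The coverage assumption thus implies

$$\frac1d\sum_j\mathbb E\Psi(\rho_j)\ge1-\alpha-\frac Cn. \tag{22}$$

The function $\Psi$ is concave on $[0,\infty)$, with $\Psi(1)=1-\alpha$ and $\Psi''(1)<0$. Hence

$$\Psi(\rho)\le1-\alpha+\Psi'(1)(\rho-1)-c\min\{(\rho-1)^2,1\}.$$

Combining this with (21) and (22) gives

$$\frac1d\sum_j\mathbb E\rho_j\ge1+\frac{cD}{\Lambda n}-\frac Cn .$$

If $c_\alpha$ is small enough, $D=d^2/(Pm)$ is so large that $C/n$ is at most half of the preceding term. This proves the corollary. ■
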